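\documentclass[prd,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Precision Limits for Injections and Posterior Samples within Flexible Hierarchical Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Population analyses correct for selection effects with simulated signals (injections) and represent each detected event by posterior samples.
For a fixed parametric population, $\mathcal{O}(N)$ injections are expected to suffice for a catalog of $N$ events.
We determine what is needed when the population is only assumed to be smooth, for an arbitrary smooth signal model in Gaussian noise.
If $M$ injections record only whether they were found, the worst-case error in the total rate, and in every other regular linear summary of the population, is at least $M^{-1/4-o(1)}$.
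This holds for every algorithm and every adaptive placement of the injections, and the usual Monte Carlo point estimate attains it.
Matching the accuracy of the exact likelihood therefore takes $N^{2+o(1)}$ injections.
The barrier disappears if found injections are analyzed in the same way as events: $M=N$ injections suffice with $\sqrt{\ln N}$ posterior samples for each event and each found injection.
When the signals fill an open set of data space, we find the whole tradeoff.
With $(\ln N)^c$ samples, $0\le c\le 1/2$, the optimal error is $\min(N,M)^{-1/(4-4c)+o(1)}$, so no constant number of samples is enough.
\end{abstract}

\maketitle

\section{Introduction}

A catalog constrains the population that produced it only after two corrections, one for the measurement error of each event and one for the events that were missed.
Hierarchical Bayesian inference makes both at once~\cite{MFG}.
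In gravitational-wave (GW) astronomy, the corrections are supplied by two Monte Carlo data products.
Each event is released as $m$ samples from a reference posterior, and the sensitivity of the search is measured with $M$ simulated signals (injections), each marked as found or missed.
Both products are expensive, so it matters how they must grow with the size $N$ of the catalog.

Earlier work addresses this question for the importance-sampled likelihood.
Farr~\cite{Farr} derived a requirement linear in $N$ for the effective number of injections.
Essick and Farr~\cite{EF} used correlations between neighboring population models to argue that $M\propto N$ and constant $m$ are enough.\footnote{For the importance-sampled likelihood itself, constant $m$ leaves a bias of order $1/m$, as is known from simulated maximum likelihood~\cite{Lee}. Our bounds concern all estimators.}
They described the two products as lossy encodings, of the event data and of the detector sensitivity, and suggested that low-discrepancy designs might reduce $M$ to $N^{1/2}$.
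Talbot and Golomb~\cite{TG} measured selection variances growing as $N^{1.6}$ for a parametric model and $N^{1.9}$ for a spline model, and proposed a variance threshold that calls for $M\propto N^2$.
Heinzel and Vitale~\cite{HV} found that threshold to be safe, though often stricter than needed.
Emulators of the detection probability~\cite{TT,CEH,DGM} aim to extract more from the same injections.
These studies leave open whether the quadratic cost is a defect of one estimator or a shortage of information.

In short, we show that it is a shortage of information once the population is flexible.
No algorithm can measure even the total rate at the exact likelihood's accuracy with $N^{2-\epsilon}$ found-or-missed injections.
We also show that the missing information can be kept at small cost, by attaching $\sqrt{\ln N}$ posterior samples to each found injection.

Sec.~\ref{sec:form} sets up the problem.
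Sec.~\ref{sec:inj} gives the requirement for found-or-missed injections and illustrates it with a toy model.
Sec.~\ref{sec:enc} treats events and injections that are both encoded by posterior samples, and Sec.~\ref{sec:disc} discusses the consequences.
The appendices contain the proofs.

\section{Formalism}
\label{sec:form}

Single-event parameters lie in $\Theta=[0,1]^d$.
A source with parameters $\theta$ produces whitened data $x=h(\theta)+z\in\R^n$, where $z$ has the standard Gaussian distribution $\gamma$.
The signal model $h$ is known and $C^\infty$.
Its image lies in no affine hyperplane, since directions in which $h$ is constant can be integrated out.
We write $H=\max(1,\sup|h|)$ and
\begin{equation}
L(x,\theta)=e^{x\cdot h(\theta)-|h(\theta)|^2/2},\qquad
Z_u(x)=\int_\Theta u(\theta)L(x,\theta)\,d\theta,\qquad
P_v(\theta)=\int v(x)L(x,\theta)\,d\gamma(x).
\end{equation}
Thus $\int uP_v\,d\theta=\int vZ_u\,d\gamma$.

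The population is a rate density $\rho(\theta)$, and $Z_\rho(x)$ is the single-event evidence.
A search detects data $x$ with probability $f(x)$.
As emphasized in Ref.~\cite{DAG}, detection depends on the data and not directly on $\theta$.
The catalog $\{x_i\}$ is a Poisson process with intensity $NfZ_\rho\,d\gamma$, so the exposure $N$ is proportional to the expected number of events.
Its log likelihood is
\begin{equation}
\mathcal{L}(\rho)=\sum_i\ln Z_\rho(x_i)-N\mathcal{E}(\rho),\qquad \mathcal{E}(\rho)=\int\rho P_f\,d\theta .
\label{eq:like}
\end{equation}

\subsection{Flexible Populations and Uncertain Detectors}

Fix any positive $\rho_0\in C^\infty(\Theta)$ and any measurable $f_0$ with $e^{-A(1+|x|)}\le f_0(x)\le f_{\max}<1$.
Fix an integer $r>d/2$, as large as desired, and $\eta>0$, as small as desired, with $\eta<\min\rho_0$ and $e^\eta f_{\max}<1$.
We call a pair $(\rho,f)$ a \emph{world}, and suppose the true world is known to lie in
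\begin{equation}
\mathcal{U}=\{(\rho,f_0e^g):\ \rho\in\mathcal{R},\ \|g\|_{C^r(\R^n)}\le\eta\},\qquad
\mathcal{R}=\{\rho:\|\rho-\rho_0\|_{C^r(\Theta)}\le\eta\}.
\end{equation}

We wish to measure a \emph{regular linear summary}
\begin{equation}
\Psi(\rho)=\int b\,\rho\,d\theta=\int\beta Z_\rho\,d\gamma,\qquad b=P_\beta\not\equiv0,\qquad|\beta(x)|\le Ce^{C|x|}.
\end{equation}
The total rate is $\beta=1$, and Hermite polynomials give the rate-weighted moments of $h(\theta)$.
When $f$ is known, $N^{-1}\sum_i\beta(x_i)/f(x_i)$ is unbiased for $\Psi$ with variance $\mathcal{O}(1/N)$.
An error of $N^{-1/2}$ is therefore the benchmark.

\subsection{Injection Campaigns}

For $j=1,\dots,M$ the analyst chooses $\theta_j\in\Theta$, and the signal is added to fresh noise and searched for.
The choice may be random and may depend on the catalog and on all earlier outcomes.
We compare two ways of keeping records.
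\begin{itemize}
\item In a \emph{standard campaign}, injection $j$ returns only $Y_j=1$ (found) or $Y_j=0$ (missed), so $\E[Y_j|\theta_j]=P_f(\theta_j)$. The events' data are available in full, which corresponds to unlimited posterior samples.
\item In an \emph{$m$-sample campaign}, each found injection also returns $m$ independent samples from its reference posterior $L(x,\theta)/Z_1(x)$. Here $Z_1$ is the evidence under the uniform prior. Each event is known only through $m$ such samples.
\end{itemize}
We take $M=\lceil N^p\rceil$ with $p>0$ fixed.
The \emph{accuracy exponent} $e_\star$ is the supremum of the $e$ for which some design and some estimator $\hat\Psi$ achieve
\begin{equation}
\sup_{\mathcal{U}}\Pr\big(|\hat\Psi-\Psi(\rho)|>N^{-e}\big)\to0\qquad(N\to\infty).
\end{equation}
No limit is placed on computation.

\section{General Precision Requirements for Injections}
\label{sec:inj}

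The usual point estimate draws $\theta_j$ uniformly and replaces $\mathcal{E}$ in Eq.~\ref{eq:like} by
\begin{equation}
\hat{\mathcal{E}}(\rho)=\frac1M\sum_{j=1}^MY_j\,\rho(\theta_j).
\end{equation}

\begin{theorem}
\label{thm:main}
For every signal model, baseline $(\rho_0,f_0)$, and regular linear summary, a standard campaign has
\begin{equation}
e_\star=\min\left(\frac12,\frac p4\right).
\end{equation}
Maximizing the point estimate of the likelihood over $\mathcal{R}$ attains this exponent.
With probability tending to one, uniformly on $\mathcal{U}$, its error is at most $C(\ln N)^{(n+1)/2}(N^{-1/2}+M^{-1/4})$.
\end{theorem}

The benchmark exponent $1/2$ thus requires $p\ge2$.
Linear scaling gives an error of $N^{-1/4}$, as if the catalog held $\sqrt N$ events.
The lower bound uses two worlds with \emph{identically} distributed catalogs, so it persists however many events are observed.

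The same obstruction applies to Bayesian inference.
Take a centered Gaussian process with paths in $C^r(\Theta)$ whose Cameron--Martin space contains some $C^s(\Theta)$ continuously, and condition it to lie in $\mathcal{R}$.
A Mat\'ern process of smoothness greater than $r$ is an example.
The \emph{exact posterior} combines this prior with Eq.~\ref{eq:like} and the true $f$.

\begin{corollary}
\label{cor:post}
Let $p<2$, and consider any algorithm that turns the catalog and a standard campaign into a distribution for $\Psi$.
There is a sequence of worlds in $\mathcal{U}$ along which, with probability at least $1/2-o(1)$, the output is at total variation distance at least $1/2-o(1)$ from the exact posterior of $\Psi$.
\end{corollary}

The exponent $1/4$ arises because the noise acts twice.
Suppose that noise damps a ripple in $\rho$ to amplitude $\delta$ in the data.
A detector with the opposite ripple, also of amplitude $\delta$, produces the same catalog.
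Injections are labeled by their true parameters, so they see the detector's ripple through the noise again, at amplitude $\delta^2$.
Since $M$ binary outcomes resolve only $M^{-1/2}$, ripples with $\delta\sim M^{-1/4}$ go unnoticed.

Two further facts are needed.
Such ripples must exist at every scale $\delta$ for an arbitrary signal model, and they must be able to shift a prescribed summary by nearly $\delta$.
Appendix~\ref{app:hidden} proves both.
Appendix~\ref{app:lower} deduces the lower bound, and Appendix~\ref{app:point} proves the upper bound and Corollary~\ref{cor:post}.

Learning $f$ from injections is a regression with Berkson errors~\cite{DHQ}, and we use the two-point approach to linear functionals of Ref.~\cite{DL}.
The additional feature here is that the catalog ties any error in $f$ to a compensating change in $\rho$.

\subsection{Univariate-Gaussian Toy Model}

The mechanism can be seen with explicit constants in a periodic example on the whole line.
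Let $x=\theta+z$, and choose $\omega$ so that $\delta=e^{-\omega^2/2}\le2/3$.
Consider the two worlds
\begin{align}
\rho&=1, & f&=\tfrac14(2-\cos\omega x),\\
\rho'&=1+\tfrac12\cos\omega\theta+\tfrac18\delta, & f'&=f/(1+q),\qquad q=\tfrac12\delta\left(\cos\omega x+\tfrac14\right).
\end{align}
Convolving $\rho'$ with the noise gives $1+q$, so the catalogs have the same distribution.
The mean rates differ by $\delta/8$.
The detectors differ by
\begin{equation}
f-f'=\frac\delta8\left(\frac74\cos\omega x-\frac12\cos2\omega x\right)-\frac{fq^2}{1+q}.
\end{equation}
No constant term of order $\delta$ appears, because the beat between the two ripples cancels the change in rate.
Averaging over the noise multiplies the cosines by $\delta$ and $\delta^4$, which gives $|P_f-P_{f'}|\le3\delta^2/4$ for all $\theta$.

As $1/4\le P_f\le3/4$, each injection contributes a Kullback--Leibler (KL) divergence of at most $3\delta^4$.
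Set $\delta=(6M)^{-1/4}$.
By Pinsker's inequality, any test between the worlds then fails with probability at least $1/4$ in one of them, although their rates differ by more than $M^{-1/4}/13$.
For $M=10^6$, the ripple has a wavelength of about $2.2$ times the measurement error.

\section{Posterior Samples as an Encoding of Events and Injections}
\label{sec:enc}

Posterior samples carry information about an injection's simulated data, and so undo part of the second damping.
For events, replacing the data by samples adds a damping of the same kind.
One exponent governs both effects.

\begin{theorem}
\label{thm:enc}
Consider an $m$-sample campaign with $m\ge n$ and $m=(\ln N)^{c+o(1)}$, where $0\le c\le1/2$.
For every signal model, baseline, and regular linear summary,
\begin{equation}
e_\star\ge\frac{\min(1,p)}{4-4c}.
\end{equation}
Equality holds if $h(\Theta)$ has an interior point.
In that case $e_\star\le1/(4-4c)$ even if $f$ is known exactly, and $e_\star\le p/(4-4c)$ even if the events' data are available in full.
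\end{theorem}

With $c=1/2$ and $p=1$, the error is $N^{-1/2+o(1)}$ for every signal model.
The interior condition holds whenever the data are the parameters plus Gaussian noise.
For such models, any constant $m$ halves the exponent, and the threshold $(\ln N)^{1/2}$ cannot be lowered to a smaller power.

To see where $c$ enters, note that samples $\theta_1,\dots,\theta_m$ depend on $x$ through the sufficient statistic
\begin{equation}
t=\sum_{l=1}^mh(\theta_l),
\end{equation}
which ranges over a region of size proportional to $m$.
The doubly damped ripple is close to a polynomial in $t$ of degree $k\simeq2\ln(1/\delta)/\ln\ln(1/\delta)$.
On the larger region it grows by a factor $m^k\simeq\delta^{-2c}$, from $\delta^2$ to $\delta^{2-2c}$.

\subsection{A Binned Estimator}
\label{sec:binned}

Divide $\R^n$ into cubic cells $Q$ of side $(\ln N)^{-3}$.
Let $N_Q$ count the events with $t\in Q$.
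Draw the injections uniformly, compute $t_j$ for each found injection, and set
\begin{equation}
\hat I_Q(\rho)=\frac1M\sum_{j:\,Y_j=1,\ t_j\in Q}\rho(\theta_j).
\end{equation}
Let $\hat\rho\in\mathcal{R}$ minimize $\max_Q|N_Q/N-\hat I_Q(\rho)|$ to within $1/N$, and report $\Psi(\hat\rho)$.

This is forward folding with a simulated response~\cite{BB}, and it follows the advice of Ref.~\cite{DAG} to compare models with observations in data space.
It needs neither $f$ nor any single-event evidence.
Appendix~\ref{app:binned} shows that it attains the exponent in Theorem~\ref{thm:enc}.
For $c=1/2$ the proof keeps only $(\ln N)^{c'}$ of the samples and lets $c'\uparrow1/2$.
Appendix~\ref{app:lower} proves the converse statements.

\section{Discussion}
\label{sec:disc}

For flexible populations, the Monte Carlo cost of matching the exact likelihood depends on what is recorded.
Up to factors of $N^{o(1)}$, we found the following.
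\begin{itemize}
\item Found-or-missed injections must number $N^2$. Emulation, marginalization over Monte Carlo uncertainty, and low-discrepancy or adaptive placement of the injected parameters cannot improve the worst case.
\item $N$ injections suffice if each event and each found injection carries $\sqrt{\ln N}$ posterior samples. If $h(\Theta)$ has an interior point, no smaller power of $\ln N$ suffices, either for the events or for the injections.
\end{itemize}
The first statement is compatible with the linear scaling of Ref.~\cite{EF} for a fixed parametric family.
It shows that the constant in that scaling cannot be uniform over smooth families.
It also gives an information-theoretic reason to expect the nearly quadratic behavior that Ref.~\cite{TG} observed with splines.

In practice, this favors spending part of an injection budget on parameter estimation for the found injections.
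Amortized parameter estimation would be well suited to the task, provided events and injections are processed identically.

These results have limits.
They are asymptotic, and the $o(1)$ terms decay slowly.
The lower bounds are worst-case statements over an arbitrarily small smooth neighborhood of any baseline.
They do not apply if $f$ is known to have a parametric form or to equal one on some region.
Recording a detection statistic, or reusing a known noise realization, also reveals more than a standard campaign does.
Finally, the converse in Theorem~\ref{thm:enc} uses the bounded parameter domain and the interior condition.
For signal manifolds of lower dimension than the data, we have not determined whether fewer samples suffice.

\appendix

\section{Polynomial Approximations}
\label{app:poly}

Throughout, $\delta\to0$ is a fixed negative power of $N$ up to constants, and $\ell=\ln(1/\delta)$.
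We write $X\lesssim Y$ if, for every $\epsilon>0$, $X\le\delta^{-\epsilon}Y$ once $\delta$ is small enough.
We write $X\approx Y$ if this holds in both directions.
All such bounds are uniform over the functions being quantified.
For $k=\lceil y\ell/\ln\ell\rceil$ with $y$ fixed,
\begin{equation}
C^k\approx(\ln\ell)^k\approx1,\qquad \ell^k\approx k!\approx\delta^{-y}.
\end{equation}

A weight $W>0$, which may depend on $\delta$, is \emph{tame} if $\sup_x|\ln W(x)|/(1+|x|)=o(\sqrt\ell)$.
Products and reciprocals of tame weights are tame.
So are $f$, $L(\cdot,\theta)$, and $Z_\rho$ for $\rho\in\mathcal{R}$, as is any product of $o(\sqrt\ell)$ of these functions and their reciprocals.
For fixed $R$, a tame weight satisfies
\begin{equation}
W\approx1\ \text{ on }|x|\le R\sqrt\ell,\qquad\int W\,d\gamma\lesssim1,\qquad\int_{|x|>R\sqrt\ell}W\,d\gamma\lesssim\delta^{R^2/2}.
\end{equation}
We write $\|v\|_W^2=\int v^2W\,d\gamma$ and $\|v\|_\gamma^2=\int v^2d\gamma$.
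Unmarked norms and inner products are those of $L^2(\Theta)$.
Cauchy--Schwarz gives, for tame $W$,
\begin{equation}
|\Psi(u)|=|\langle b,u\rangle|\lesssim\|Z_u\|_W.
\label{eq:psi}
\end{equation}

We use three classical facts about a polynomial $T=\sum_\alpha T_\alpha x^\alpha$ of degree at most $k$ and a ball $B\subset\R^n$ of radius $R$.
\begin{itemize}
\item[(P1)] For measurable $S\subset B$, $\sup_B|T|\le(4n|B|/|S|)^k\sup_S|T|$~\cite{BG}.
\item[(P2)] $\sup_B|\nabla T|\le k^2R^{-1}\sup_B|T|$~\cite{Kellogg}.
\item[(P3)] If $B$ is centered at zero, $|T_\alpha|R^{|\alpha|}\le C_n^k\sup_B|T|$.
\end{itemize}
The last follows from Cauchy's estimate and Bernstein's bound $\sup_{|\zeta|\le1}|T(\zeta)|\le(1+\sqrt2)^k\sup_{[-1,1]}|T|$, applied in each variable.

Define the moments $\mu_\alpha(u)=\partial^\alpha Z_u(0)=\int u\,h^\alpha e^{-|h|^2/2}d\theta$ and the ball $B_*=\{|x|\le\sqrt\ell/\ln\ell\}$.

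\begin{lemma}
\label{lem:flat}
Fix $J>0$. Let $W$ be tame, $\|u\|_{L^1}\le\delta^{-J}$, and $\sigma=\|Z_u\|_W+\delta^J$.
\begin{itemize}
\item[(a)] For fixed $\alpha$ and $R$, $|\partial^\alpha Z_u|\lesssim\sigma$ on $|x|\le R\sqrt\ell$.
\item[(b)] For fixed $\alpha$ and any tame $W'$, $\|\partial^\alpha Z_u\|_{W'}\lesssim\sigma$.
\item[(c)] For fixed $y$, $|\mu_\alpha(u)|\lesssim\sigma\ell^{|\alpha|/2}$ whenever $|\alpha|\le\lceil y\ell/\ln\ell\rceil$.
\item[(d)] If $\|Z_u\|_W\ge\delta^J$, then $|Z_u|\gtrsim\sigma$ on at least two thirds of the volume of $B_*$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|\partial^\alpha Z_u(x)|\le\delta^{-J}H^{|\alpha|}e^{H|x|}$.
Enlarge $R$ so that the exterior of $B=\{|x|\le R\sqrt\ell\}$ contributes at most $\delta^{2J}$ to the norms in the statement.
Enlarge $y$ beyond $6J$, and let $T$ be the Taylor polynomial of $Z_u$ at zero of degree $k=\lceil y\ell/\ln\ell\rceil$.
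On $B$, the remainder and its derivatives of fixed order are $\lesssim\delta^{-J}(HR\sqrt\ell)^k/k!\approx\delta^{y/2-J}$, hence at most $\delta^{2J}$.

Put $\tau=\sup_B|T|$ and $\Gamma=(12n(R\ln\ell)^n)^k\lesssim1$.
By (P1), $|T|\ge\tau/\Gamma$ on at least two thirds of $B_*$.
The Lebesgue density of $W\,d\gamma$ is $\gtrsim1$ on $B_*$, so $\tau\lesssim\sigma$.
Now (P2) gives (a), and (a) gives (b).
Part (c) follows from (P3), since $\mu_\alpha=\alpha!\,T_\alpha$ and $\alpha!\le\ell^{|\alpha|}$.
Finally, $\|Z_u\|_W\lesssim\tau+\delta^{2J}$.
Under the hypothesis of (d) this forces $\tau\gtrsim\sigma$, so $|Z_u|\ge\tau/\Gamma-\delta^{2J}\gtrsim\sigma$ on the set just found.
\end{proof}

\begin{lemma}
\label{lem:smooth}
If $\|v\|_\gamma\le\delta^{-J}$, then $\|P_v\|_{C^s}\lesssim\|P_v\|+\delta^J$ for each fixed $s$.
\end{lemma}

\begin{proof}
Every $\theta$-derivative of $L(\cdot,\theta)$ is bounded in $L^2(\gamma)$, so $\|P_v\|_{C^{s'}}\le C_{s'}\delta^{-J}$ for all $s'$.
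Sobolev embedding and interpolation give, with $\vartheta=(s+d)/s'$,
\[
\|P_v\|_{C^s}\le C\|P_v\|^{1-\vartheta}\|P_v\|_{C^{s'}}^\vartheta\le C\delta^{-2J\vartheta}(\|P_v\|+\delta^J).
\]
Take $s'$ large.
\end{proof}

\begin{lemma}
\label{lem:laplace}
Let $\|v\|_\gamma\lesssim\delta$ and $F(t)=\int v(x)e^{x\cdot t}d\gamma(x)$.
Let $T$ be the Taylor polynomial of $F$ at zero of degree $k=\lceil y\ell/\ln\ell\rceil$.
If $0\le c<1/2$, then $|F-T|\lesssim\delta^{1+y(1/2-c)}$ on any ball $|t|\le\ell^{c+o(1)}$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and $(2s-1)!!\le2^ss!$, the term of degree $s$ is at most $\|v\|_\gamma(\sqrt2|t|)^s/\sqrt{s!}$.
For $s\ge k$ these bounds decrease geometrically, and the one at $s=k$ is $\lesssim\delta^{1-cy+y/2}$.
\end{proof}

Note that $P_v(\theta)=e^{-|h(\theta)|^2/2}F(h(\theta))$.

\section{Perturbations Hidden from the Monte Carlo Samples}
\label{app:hidden}

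For tame $W$, define $Ku=P_{WZ_u}$.
This operator on $L^2(\Theta)$ is compact, self-adjoint, and nonnegative, with
\begin{equation}
\langle u,Ku'\rangle=\int Z_uZ_{u'}W\,d\gamma,\qquad\|K\|\lesssim1.
\end{equation}
We first show that its spectrum has no wide gaps.

\begin{lemma}
\label{lem:gap}
$K$ has an eigenvalue $\lambda\approx\delta^2$.
\end{lemma}

\begin{proof}
Otherwise there are $\kappa>0$ and a sequence $\delta\to0$ with no eigenvalue in $(\delta^{2+2\kappa},\delta^2)$.
Let $\Pi$ project onto the eigenvalues that are at least $\delta^2$, so that $\|\Pi u\|\le\|Z_u\|_W/\delta$.
Let $X$ denote multiplication by the first component $h_1$ of $h$, which is not constant.

If $\|u\|=1$ and $\Pi u=0$, then $\|Z_u\|_W\le\delta^{1+\kappa}$.
Since $Z_{Xu}=\partial_1Z_u$, Lemma~\ref{lem:flat}(b) gives $\|\Pi Xu\|\lesssim\delta^\kappa$.
Hence $\|[X,\Pi]\|\lesssim\delta^\kappa$.
Extending to complex functions and taking $\omega=\delta^{-\kappa/2}$, we get
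\begin{equation}
\|[e^{i\omega X},\Pi]\|\le\omega\|[X,\Pi]\|\lesssim\delta^{\kappa/2}.
\end{equation}

Fix a smooth, nonzero $\chi\ge0$ with compact support in the interior of $\Theta$, on which $\nabla h_1\ne0$.
Then $\|Z_\chi\|_W\gtrsim1$, so
\[
\|\Pi\chi\|^2\ge(\langle\chi,K\chi\rangle-\delta^2\|\chi\|^2)/\|K\|\gtrsim1.
\]
The commutator bound gives $\|\Pi e^{i\omega X}\chi\|\gtrsim1$.
On the other hand, $s$ integrations by parts give $|Z_{e^{i\omega X}\chi}(x)|\le C_s\omega^{-s}(1+|x|)^se^{H|x|}$.
Therefore $\|\Pi e^{i\omega X}\chi\|\lesssim\delta^{s\kappa/2-1}$, a contradiction for $s>2/\kappa$.
\end{proof}

\begin{proposition}
\label{prop:hidden}
Let $W$ be tame and fix $\epsilon\in(0,1)$.
There are smooth functions $g$ on $\R^n$ and $w$ on $\Theta$ such that, with $v=e^gWZ_w$ and for every fixed $s$,
\begin{equation}
\|g\|_{C^s}\lesssim\delta^\epsilon,\quad\|w\|_{C^s}\lesssim1,\quad\|Z_w\|_W\lesssim\delta,\quad\sup_\Theta|P_v|\lesssim\delta^2,\quad\Psi(w)\gtrsim\delta^{1+\epsilon}.
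\end{equation}
\end{proposition}

\begin{proof}
Take $\lambda\approx\delta^2$ from Lemma~\ref{lem:gap}, with unit eigenfunction $\phi$.
Set $\psi=Z_\phi/\sqrt\lambda$, so that $\|\psi\|_W=1$.
For $|g|\le1$, let $K_g$ be the operator with weight $e^gW$, and define
\begin{equation}
a_g=(K_g+\lambda)^{-1}b.
\end{equation}
By Eq.~\ref{eq:psi},
\[
e^{-1}\|Z_{a_g}\|_W^2\le\langle a_g,K_ga_g\rangle\le\langle a_g,b\rangle\lesssim\|Z_{a_g}\|_W,
\]
while $\langle a_g,b\rangle\ge\|b\|^2/(\|K_g\|+\lambda)\gtrsim1$.
Thus $\|Z_{a_g}\|_W\approx1$.
Also $\|a_g\|\le\|b\|/\lambda$, so Lemma~\ref{lem:flat} applies to both $\psi$ and $Z_{a_g}$.

\emph{Choosing the detector.}
Let $\chi\ge0$ be smooth, equal to one on the unit ball of $\R^n$, and zero outside the ball of radius two.
Define $G$ by
\begin{equation}
e^G-1=\delta^\epsilon\,\chi(x/\sqrt\ell)\,\psi\,Z_{a_0}.
\end{equation}
Lemma~\ref{lem:flat}(a) gives $\|G\|_{C^s}\lesssim\delta^\epsilon$.
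The difference $\Delta=a_0-a_G$ satisfies
\[
(K+\lambda)\Delta=(K_G-K)a_G.
\]
Pairing this identity with $\Delta$ gives $\|Z_\Delta\|_W\le\sup|e^G-1|\,\|Z_{a_G}\|_W\lesssim\delta^\epsilon$.
Pairing it with $\phi$ gives
\begin{equation}
2\sqrt\lambda\,\langle\phi,\Delta\rangle=\delta^\epsilon\int\chi(x/\sqrt\ell)\,\psi^2Z_{a_0}^2W\,d\gamma-\int(e^G-1)\,\psi Z_\Delta W\,d\gamma.
\end{equation}
By Lemma~\ref{lem:flat}(d), $|\psi|$ and $|Z_{a_0}|$ are both $\gtrsim1$ on a common third of $B_*$.
The first term is therefore $\gtrsim\delta^\epsilon$, while the second has magnitude $\lesssim\delta^{2\epsilon}$.
It follows that $\|\Delta\|\gtrsim\delta^{\epsilon-1}$, and we may choose $g\in\{0,G\}$ with $\|a_g\|\gtrsim\delta^{\epsilon-1}$.

\emph{Choosing the population.}
Set
\begin{equation}
w=\lambda(K_g+\lambda)^{-1}a_g/\|a_g\|.
\end{equation}
The spectral theorem gives $\|w\|\le1$ and $\|K_gw\|\le\lambda$, so $\langle w,K_gw\rangle\le\lambda$ and $\|Z_w\|_W\lesssim\delta$.
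By self-adjointness, $\Psi(w)=\lambda\|a_g\|\gtrsim\delta^{1+\epsilon}$.

Finally,
\[
\lambda a_g=P_\beta-K_ga_g,\qquad w=a_g/\|a_g\|-K_gw/\lambda.
\]
Hence $w$ and $K_gw=P_v$ are both of the form $P_{v'}$ with $\|v'\|_\gamma\le\delta^{-J}$, for a fixed $J\ge2$.
Lemma~\ref{lem:smooth} gives the two remaining bounds.
\end{proof}

\section{Lower Bounds on the Error}
\label{app:lower}

Suppose two worlds in $\mathcal{U}$ give complete records whose KL divergence tends to zero.
By Pinsker's inequality, no estimator can then be within less than half their difference in $\Psi$ with probability tending to one in both.
We bound KL divergences by $\chi^2$ divergences and add the injections' contributions by the chain rule, which allows for adaptive designs.

For a perturbation $u$ of $\rho_0$, write $q=Z_u/Z_{\rho_0}$.
This is the mean of $u/\rho_0$ under the density proportional to $\rho_0L(x,\cdot)$.
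Differentiating such a mean in $x$ gives a covariance with the bounded function $h$, so $\|q\|_{C^r}\le C\sup|u|$.
The worlds
\begin{equation}
(\rho_0,f)\qquad\text{and}\qquad(\rho_0+u,f'),\quad f'=f/(1+q),
\label{eq:pair}
\end{equation}
have the same catalog intensity.

\subsection{The Parametric Limits}

Take $u=\tau b$ with $\tau\to0$, which changes $\Psi$ by $\tau\|b\|^2$.
If the detector is $f_0$ in both worlds, the divergence is $\mathcal{O}(N\tau^2)$.
For the worlds in Eq.~\ref{eq:pair} with $f=f_0$, it is $\mathcal{O}(M\tau^2)$ even if all real and simulated data are disclosed.
Thus $e_\star\le\min(1,p)/2$ in every case.
This proves the converse in Theorem~\ref{thm:enc} for $c=1/2$.

\subsection{Injections}

Let $m\le\ell^{c+o(1)}$ with $c<1/2$.
A standard campaign is the case $m=0$, $c=0$.
Write $\Lambda(x)=\prod_{l=1}^mL(x,\theta_l)/Z_1(x)$.
An injection at $\theta_0$ is found and yields samples $\theta_1,\dots,\theta_m$ with density
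\begin{equation}
J_f=\int f\,L(x,\theta_0)\,\Lambda\,d\gamma\ \ge\ e^{-C(m+1)}\gtrsim1,
\end{equation}
where the bound comes from the region $|x|\le1$.
It is missed with probability bounded away from zero.

Apply Proposition~\ref{prop:hidden} with $W=f_0/(Z_{\rho_0}Z_1^m)$.
Use the worlds in Eq.~\ref{eq:pair} with $f=f_0e^g$ and $u=\delta^\epsilon w$.
Both lie in $\mathcal{U}$ for small $\delta$, and their summaries differ by $\gtrsim\delta^{1+2\epsilon}$.
Since $f-f'=fq-fq^2/(1+q)$,
\begin{equation}
J_f-J_{f'}=\delta^\epsilon e^{-\sum_{l=0}^m|h(\theta_l)|^2/2}F\Big(\sum_{l=0}^mh(\theta_l)\Big)-\int\frac{fq^2}{1+q}L(x,\theta_0)\Lambda\,d\gamma,
\label{eq:dJ}
\end{equation}
where $F(t)=\int ve^{x\cdot t}d\gamma$.
By Lemma~\ref{lem:flat}(b), the last integral is $\lesssim\delta^{2+2\epsilon}$, and $\|v\|_\gamma\lesssim\delta$.
For $m=0$, the first term is $\delta^\epsilon P_v(\theta_0)$, whose magnitude is $\lesssim\delta^{2+\epsilon}$.

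For $m\ge1$, assume that $h(\Theta)$ contains a ball.
We claim that
\begin{equation}
|F(t)|\lesssim\delta^{2-2c}\qquad\text{for }|t|\le(m+1)H.
\label{eq:extend}
\end{equation}
Let $T$ be the Taylor polynomial of $F$ of degree $k=\lceil2\ell/\ln\ell\rceil$.
On the ball inside $h(\Theta)$ we have $|F|\lesssim\delta^2$, and $|F-T|\lesssim\delta^2$ by Lemma~\ref{lem:laplace} with $c=0$.
By (P1) and (P3), every coefficient of $T$ is $\lesssim\delta^2$.
On $|t|\le(m+1)H$, therefore, $|T|\lesssim\delta^2((m+1)H)^k\lesssim\delta^{2-2c}$.
Lemma~\ref{lem:laplace} bounds $|F-T|$ there by the same quantity, which proves Eq.~\ref{eq:extend}.

In both cases $|J_f-J_{f'}|\lesssim\delta^{2-2c+\epsilon}$ uniformly.
Integrating over the samples gives the same bound for the difference in the probability of a miss.
The whole campaign thus has divergence $\lesssim M\delta^{4-4c+2\epsilon}$, and the catalog contributes none.
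This tends to zero for $\delta=M^{-1/(4-4c)}$.
As $\epsilon$ is arbitrary, $e_\star\le p/(4-4c)$.
Together with the parametric limit, the case $m=0$ is the converse in Theorem~\ref{thm:main}.

\subsection{Events}

The events' sample sets form a Poisson process on $\Theta^m$ with intensity $NI_\rho$, where
\begin{equation}
I_\rho=\int fZ_\rho\Lambda\,d\gamma\gtrsim1.
\label{eq:I}
\end{equation}
Apply Proposition~\ref{prop:hidden} with $W=f_0/Z_1^m$.
Compare $\rho_0$ with $\rho_0+\delta^\epsilon w$, using the same detector $f=f_0e^g$ in both worlds.
Neither injections nor knowledge of $f$ can distinguish them.

Their intensities differ by $N\delta^\epsilon e^{-\sum_l|h(\theta_l)|^2/2}F(\sum_lh(\theta_l))$, with sums over $1\le l\le m$.
Eq.~\ref{eq:extend} holds by the same argument, so the divergence is $\lesssim N\delta^{4-4c+2\epsilon}$.
Taking $\delta=N^{-1/(4-4c)}$ gives $e_\star\le1/(4-4c)$.
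This completes the converse in Theorem~\ref{thm:enc}.

\section{Accuracy of the Point Estimate and the Exact Posterior}
\label{app:point}

Because $r>d/2$, point evaluations are uniformly bounded functionals on the Sobolev space of order $r$, in which $\mathcal{R}$ is bounded.
For independent copies $(\theta_j,\xi_j)$ of a pair with $\xi\in\{0,1\}$, the variance of a mean in the dual Hilbert space therefore gives
\begin{equation}
\E\sup_{\rho\in\mathcal{R}}\Big|\frac1M\sum_j\xi_j\rho(\theta_j)-\E[\xi\rho(\theta)]\Big|^2\le\frac{C\,\E\xi}M.
\label{eq:sob}
\end{equation}

\subsection{The Point Estimate}

Let $\rho_*$ be the true population, and put
\begin{equation}
D^2(\rho)=\int f\big(\sqrt{Z_\rho}-\sqrt{Z_{\rho_*}}\big)^2d\gamma,\qquad S=(\ln N)^{n+1}.
\end{equation}
Cauchy--Schwarz gives $|\Psi(\rho)-\Psi(\rho_*)|\le CD(\rho)$.

We discretize $\mathcal{R}$ by its moments, following Ref.~\cite{GvdV}.
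Set $\delta=1/N$ and $k=\lceil8\ell/\ln\ell\rceil$.
Call $\rho,\rho'\in\mathcal{R}$ \emph{close} if $|\mu_\alpha(\rho-\rho')|\le N^{-3}$ for all $|\alpha|\le k$.
These moments are at most $CH^k\le N$ in magnitude, so every $\rho\in\mathcal{R}$ is close to a member of a fixed set of at most $e^{CS}$ populations.

For close populations, the Taylor estimate in Lemma~\ref{lem:flat} gives $|Z_\rho/Z_{\rho'}-1|\le N^{-2}$ on $|x|\le3\sqrt\ell$.
Outside this ball, the ratio is bounded above and below, and the measure $Z_\rho\,d\gamma$ has mass $\lesssim N^{-9/2}$.
With probability tending to one, all events lie in the ball and there are at most $CN$ of them.
On this event, $\mathcal{L}$ and $ND^2$ each differ by at most one between close populations.

For each fixed $\rho$, the exponential formula for Poisson processes gives
\begin{equation}
\E\exp\left(\tfrac12[\mathcal{L}(\rho)-\mathcal{L}(\rho_*)+ND^2(\rho)]\right)=1.
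\end{equation}
Markov's inequality and a union bound over the fixed set now show that, with probability tending to one,
\begin{equation}
\mathcal{L}(\rho)-\mathcal{L}(\rho_*)\le-ND^2(\rho)+CS\qquad\text{for all }\rho\in\mathcal{R}.
\label{eq:curv}
\end{equation}
By Eq.~\ref{eq:sob}, $\sup_\mathcal{R}|\hat{\mathcal{E}}-\mathcal{E}|\le M^{-1/2}\ln N$ with probability tending to one.
Any $\hat\rho$ whose estimated log likelihood is within one of the supremum then satisfies
\[
D^2(\hat\rho)\le CS/N+2M^{-1/2}\ln N.
\]
This completes the proof of Theorem~\ref{thm:main}.

\subsection{The Exact Posterior}

In the two worlds of Eq.~\ref{eq:pair} constructed for $m=0$, the population $\rho_*$ tends to $\rho_0$ in every $C^s$.
Its Cameron--Martin norm is therefore bounded, and $\|\rho_*-\rho_0\|_{C^r}\le\eta/2$ for large $N$.
Let $V$ be the unconditioned Gaussian process, and let
\[
\mathcal{C}=\{u:\|u\|_{C^r}\le\eta/2,\ |\mu_\alpha(u)|\le N^{-3}\text{ for }|\alpha|\le k\}.
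\]
Every member of $\rho_*+\mathcal{C}$ lies in $\mathcal{R}$ and is close to $\rho_*$.

We use two standard Gaussian inequalities.
Translating a symmetric set by $\rho_*$ multiplies its probability by at least $\exp(-\|\rho_*\|_{\rm CM}^2/2)$~\cite{Bogachev}.
The probability of an intersection of closed symmetric convex sets is at least the product of their probabilities~\cite{Royen}.
The ball $\|V\|_{C^r}\le\eta/2$ has fixed positive probability, and each $\mu_\alpha(V)$ has standard deviation at most $N$.
Hence the prior mass of $\rho_*+\mathcal{C}$ is at least $e^{-CS}$.

On that set $\mathcal{L}\ge\mathcal{L}(\rho_*)-1$.
With Eq.~\ref{eq:curv}, this shows that the posterior mass of $\{D^2>C'S/N\}$ tends to zero in probability for large $C'$.
In each world, the exact posterior of $\Psi$ thus concentrates within $C\sqrt{S/N}$ of the true value.

The two true values differ by at least $M^{-1/4-\epsilon}$ for every $\epsilon>0$, which is much larger when $p<2$.
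The two posteriors therefore concentrate on opposite sides of the midpoint.
The algorithm's output puts mass at least $1/2$ on one of these sides, and the probability of each side is the same in both worlds up to $o(1)$.
In at least one world it favors the wrong side with probability at least $1/2-o(1)$.
This proves Corollary~\ref{cor:post}.

\section{Accuracy of the Binned Estimator}
\label{app:binned}

Let $m\ge n$ and $m=\ell^{c+o(1)}$ with $c<1/2$.
Extend Eq.~\ref{eq:I} linearly to signed $u$, and let $I_Q(u)$ be the integral of $I_u$ over the sample sets with $t\in Q$.
Take $W=f/Z_1^m$.

\begin{proposition}
\label{prop:resolve}
If $\sup|u|\le2\eta$ and $\|Z_u\|_W\ge\delta$, then $\max_Q|I_Q(u)|\gtrsim\delta^{2-2c}$.
\end{proposition}

\begin{proof}
Scale $u$ down so that $\|Z_u\|_W=\delta$.
Put $v=WZ_u$ and $F(t)=\int ve^{x\cdot t}d\gamma$.
Then $\|v\|_\gamma\lesssim\delta$ by Lemma~\ref{lem:flat}(b), and
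\[
I_u=e^{-\sum_l|h(\theta_l)|^2/2}F(t).
\]
By Lemma~\ref{lem:laplace} with $y$ large, the Taylor polynomial $T$ of degree $k=\lceil y\ell/\ln\ell\rceil$ satisfies $|F-T|\lesssim\delta^3$ on $|t|\le mH$.

Since $h(\Theta)$ lies in no hyperplane, the ranges of the differentials of $h$ at interior points span $\R^n$.
The map $(\theta_1,\dots,\theta_n)\mapsto\sum_lh(\theta_l)$ therefore has a surjective differential somewhere, and its image contains a ball.
Adding $\lfloor m/n\rfloor$ copies of this ball, and a fixed vector for the remaining samples, shows that the possible values of $t$ include a ball $B$ of radius at least $m/C$.

Let $\tau=\sup_B|T|$.
By (P1) and (P3), $|T_\alpha|\lesssim\tau m^{-|\alpha|}$.
By Lemma~\ref{lem:flat}(c) and the direct bound $|\mu_\alpha(u)|\le CH^k$,
\begin{equation}
|\mu_\alpha(u)|\lesssim\min(1,\delta\ell^{|\alpha|/2})\le\delta^{2c}\ell^{c|\alpha|}\qquad(|\alpha|\le k).
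\end{equation}
Since $(\ell^c/m)^{|\alpha|}\lesssim1$ for these $\alpha$,
\begin{equation}
\delta^2=\int vZ_u\,d\gamma=\int u\,e^{-|h|^2/2}F(h)\,d\theta\lesssim\sum_{|\alpha|\le k}|T_\alpha\mu_\alpha(u)|+\delta^3\lesssim\tau\delta^{2c}+\delta^3.
\end{equation}
Thus $\tau\gtrsim\delta^{2-2c}$.

By (P2), $|\nabla T|\le\ell^2\tau$ on $B$.
Within distance $\ell^{-2}/2$ of a maximizer of $|T|$ in $B$, the function $F$ therefore has constant sign on $B$ and magnitude at least $\tau/4$.
This region contains a whole cell $Q$ for large $N$.

The center of $Q$ equals $\sum_lh(\theta_l^*)$ for some $\theta_l^*\in\Theta$.
Moving each $\theta_l^*$ by at most $\ell^{-3}/(Cm)$ keeps the sum in $Q$.
The sample sets with $t\in Q$ thus have volume at least $(\ell^{-3}/(Cm))^{dm}\gtrsim1$.
The prefactor in $I_u$ is at least $e^{-mH^2/2}\gtrsim1$, so $|I_Q(u)|\gtrsim\tau$.
\end{proof}

To finish, note that $N_Q$ is Poisson with mean $NI_Q(\rho_*)$ and that $\E\hat I_Q(\rho)=I_Q(\rho)$.
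Summing the Poisson variances and Eq.~\ref{eq:sob} over cells gives
\begin{equation}
\E\max_Q|N_Q/N-I_Q(\rho_*)|^2\le\frac CN,\qquad
\E\max_Q\sup_{\rho\in\mathcal{R}}|\hat I_Q(\rho)-I_Q(\rho)|^2\le\frac CM.
\end{equation}
By the definition of $\hat\rho$ and the triangle inequality,
\[
\E\max_Q|I_Q(\hat\rho-\rho_*)|^2\le C/\min(N,M).
\]
Set $\delta=\min(N,M)^{-(1-\epsilon)/(4-4c)}$.
Markov's inequality and Proposition~\ref{prop:resolve} show that $\|Z_{\hat\rho-\rho_*}\|_W<\delta$ with probability tending to one, uniformly on $\mathcal{U}$.
Eq.~\ref{eq:psi} then gives $|\Psi(\hat\rho)-\Psi(\rho_*)|\lesssim\delta$.
Letting $\epsilon\to0$ proves the achievability in Theorem~\ref{thm:enc} for $c<1/2$.
The case $c=1/2$ follows by discarding samples, as described in Sec.~\ref{sec:binned}.

\end{document}
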